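# THE NUMBER OF PERTURBED PROBLEMS IN A FINITE ALGORITHM FOR THE LEAST TWO-NORM SOLUTION OF A LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least 2-norm solution of a linear program can be found by solving its quadratic perturbation along a preselected sequence $\varepsilon_k\downarrow0$ until Lucidi's one-point criterion is met. A failed test also shows how long the current basis stays optimal, so some terms can be skipped. We ask how many exact solves remain in the worst case over feasible programs with real data, $m$ constraints and $n$ nonnegative variables.

The answer depends on the order $p=\lim\log\varepsilon_{k+1}/\log\varepsilon_k$. For $m=n$, it is at least $2^n$ if $p=1$, and it is $\Theta(n^2\log n/\log p)$ for large $n$ if $1<p<\infty$. As $m,n\to\infty$, the best count attainable by a preselected sequence is $(2+o(1))mn$. The upper bounds need no nondegeneracy assumption.

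AMS (MOS) Subject Classifications: 90C05, 90C20, 90C31

Key Words: Linear programming, Quadratic perturbation, Worst-case complexity

## SIGNIFICANCE AND EXPLANATION

A user of the perturbation method must decide how fast to reduce a parameter whose correct value is unknown. Halving it can force exponentially many restarts. Squaring it never forces more than a polynomial number, and we find the exact order of this number. We also show that no preselected rule improves on squaring by more than a logarithmic factor on square programs.

## 1. INTRODUCTION

Mangasarian and Meyer [1] and Mangasarian [2] proved that a quadratic perturbation of a solvable linear program yields its least 2-norm solution once the parameter $\varepsilon$ is below a threshold $\varepsilon^*$. The formulas for $\varepsilon^*$ in [3] and [4] involve the solution itself. Lucidi [3] gave a criterion which recognizes success from one perturbed solution and one matrix inversion. He also pointed out that the perturbed problem may have to be solved for many decreasing values of $\varepsilon$.

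We ask how many values are needed if the quantities computed in a failed test are used to discard the terms for which the solution is already known. To our knowledge, the bounds available so far either depend on the size of the data or count all bases. Regularization paths can have exponentially many pieces [5], [6], but this does not settle the question, since one step of the sequence may pass many pieces.

Our upper bounds use a pigeonhole argument whose linear version is due to Goemans (see [7]). Polynomial counting of this kind bounds dissociated sets of minors in the strongly polynomial algorithm for linear programming of OpenAI (2026), which we know through [8, Section 4.2]. We claim no novelty for that technique. The main contribution is in the lower bounds, which identify the correct order and, for the best sequences, the correct constant. They borrow the following ideas:

- widely separated scales, from the counterexamples for interior point methods [9], [10];
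- reflections, from [11];
- the encoding of many breakpoints by few piecewise linear units, as in [12];
- cancellation over subcubes, from Håstad [13];
- induced matchings, from Alon, Moitra and Sudakov [14].

We count perturbed problems, not SOR sweeps, and we seek bounds which are independent of the size of the data. The extremal programs have extremely long coefficients. This is unavoidable: for rational data of length $L$, polynomially many halvings in $L$, or $O(\log L)$ squarings, suffice.

Sections 2 and 3 describe the test and the algorithm. Section 4 contains the general upper bound. Section 5 treats sequences of order one, Section 6 the best sequences, and Section 7 sequences of finite order greater than one.

As in [3], $E$ is the identity matrix, $\|\cdot\|$ is the 2-norm, $x_+$ is the positive part of $x$, and $G_I$ is the submatrix of $G$ with rows in $I$. Symbols introduced inside a proof are local to it.

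## 2. PROBLEM FORMULATION

For $A\in R^{m\times n}$, consider the program

$$\text{Max } c^Tx\quad\text{s.t. } Ax\le b,\ x\ge0. \tag{1}$$

Its feasible set $X$ is assumed nonempty. We write all $m+n$ constraints as $Gx\le h$. For $\varepsilon>0$, let $x(\varepsilon)$ be the solution of

$$\text{Min } \tfrac{\varepsilon}{2}\|x\|^2-c^Tx\quad\text{s.t. } x\in X. \tag{2}$$

A *basis* is a possibly empty index set $I$ such that $B:=G_I$ has independent rows. We put

$$s:=(BB^T)^{-1}h_I,\qquad w:=(BB^T)^{-1}Bc,\qquad g:=c-B^Tw.$$

The system

$$\varepsilon x+B^Tu=c,\qquad Bx=h_I \tag{3}$$

has the unique solution $x_I(\varepsilon)=B^Ts+g/\varepsilon$, $u_I(\varepsilon)=w-\varepsilon s$. We call $I$ *optimal for* $\varepsilon$ if

$$u_I(\varepsilon)\ge0,\qquad \varepsilon\,(h-Gx_I(\varepsilon))\ge0. \tag{4}$$

In this case $x(\varepsilon)=x_I(\varepsilon)$. Every $\varepsilon>0$ has an optimal basis, by the KKT conditions and Carathéodory's theorem.

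Each inequality in (4) has the form $\mu_i+\varepsilon\nu_i\ge0$, where the $\mu_i$ are the components of $w$ and $-Gg$. For a basis which is optimal for some $\varepsilon$, define

$$\beta(I):=\max\{-\mu_i/\nu_i:\ \mu_i<0\},$$

with $\beta(I):=0$ if no $\mu_i$ is negative.

Throughout, $\{\varepsilon_k\}_{k\ge1}$ decreases strictly to zero, $\varepsilon_1\le1/2$, and $t_k:=1/\varepsilon_k$. The *order* of the sequence is $p:=\lim\log\varepsilon_{k+1}/\log\varepsilon_k$, when this limit exists. Geometric sequences have order one, and repeated squaring has order two.

## 3. PROPERTIES OF THE OPTIMAL BASES

**PROPOSITION 1.** Let $I$ be optimal for $\varepsilon$, and let $\beta:=\beta(I)$.

a) We have $\beta\le\varepsilon$, and $I$ is optimal for $\varepsilon'\in(0,\varepsilon]$ if and only if $\varepsilon'\ge\beta$.

b) If $\beta=0$ and $g=0$, then $B^Ts$ is the least 2-norm solution of (1). If $\beta=0$ and $g\ne0$, then (1) is unbounded.

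c) If $\beta>0$, it is a quotient of two determinants of order at most $2n+1$. Up to sign, their entries are $0$, $1$, or entries of $A,b,c$.

**PROOF.** a) If $\mu_i\ge0$, the $i$-th inequality holds on $[0,\varepsilon]$. If $\mu_i<0$, then $\nu_i>0$, and the inequality holds exactly for $\varepsilon'\ge-\mu_i/\nu_i$.

b) Here $w\ge0$ and $Gg\le0$. If $g=0$, then $c=B^Tw$, so $x(\varepsilon)=B^Ts$ satisfies the KKT conditions for (1). Since it also solves (2), it has least norm among the solutions of (1). If $g\ne0$, then $g$ is a recession direction of $X$ with $c^Tg=\|g\|^2>0$.

c) In the unknowns $(\varepsilon x,u)$, system (3) has matrix $H=\begin{pmatrix}E&B^T\\B&0\end{pmatrix}$ and right side $(c,\varepsilon h_I)$. By Cramer's rule, $u_i\det H$ is a determinant of order at most $2n$. By the Schur complement formula, $\varepsilon(h_j-G_jx)\det H$ is the determinant of $H$ bordered by the column $(c,\varepsilon h_I,\varepsilon h_j)$ and the row $(G_j,0,\varepsilon h_j)$. In both determinants only one column depends on $\varepsilon$. Splitting that column expresses $\mu_i\det H$ and $\nu_i\det H$ in the stated form. ∎

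The conditions $g=0$, $w\ge0$ are the criterion of [3, Theorem 2] for a basic multiplier. Part a) tells us what can be learned when they fail.

**ALGORITHM I**

Data: the sequence $\{\varepsilon_k\}$.

Step 0: Set $k=1$.

Step 1: Solve (2) with $\varepsilon=\varepsilon_k$, obtaining an optimal basis $I$.

Step 2: If $\beta(I)=0$, stop with the conclusion of Proposition 1 b).

Step 3: Replace $k$ by the first index for which $\varepsilon_k<\beta(I)$, and go to Step 1.

We denote by $S(m,n)$ the largest number of executions of Step 1, over all feasible programs (1) and all choices of optimal bases. Repeating rows and adding zero columns of zero cost preserves all the lower bounds below.

**PROPOSITION 2.** Let $k_0<\dots<k_K$. Suppose that $t\mapsto x(1/t)$ is affine on none of the intervals $[t_{k_{j-1}},t_{k_j}]$. Then every run of Algorithm I solves at least $K+1$ perturbed problems.

**PROOF.** By Proposition 1 a), each term of the sequence has an optimal basis among those found by the algorithm. The values of $t$ for which a given basis is optimal form an interval on which $x(1/t)$ is affine. Hence no basis serves two of the $K+1$ given terms. ∎

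**REMARK 1.** Failure to be affine on an interval is witnessed by three points. It therefore passes from a pointwise limit to all sufficiently close approximations. We shall use this for one rescaled component of $x(1/t)$.

## 4. A BOUND INDEPENDENT OF THE SIZE OF THE DATA

**PROPOSITION 3.** Let $R\ge2$ and $d\ge3$ be integers, and let $z$ be a real vector with $N$ components. Suppose that $\beta_j=f_j(z)/g_j(z)$ for $j=1,\dots,K$. Here $f_j,g_j$ are integer polynomials of degree at most $d$, and in each of them the absolute values of the coefficients sum to at most $d!$. If

$$0<\beta_1\le\tfrac12,\qquad 0<\beta_{j+1}\le\beta_j^R,$$

then, with $M:=N+2$,

$$K\le M\Big(1+\frac{2\log(2Md)}{\log R}\Big).$$

**PROOF.** For $a\in\{0,\dots,R-1\}^K$, let

$$F_a:=\prod_j f_j^{a_j}g_j^{R-1-a_j}.$$

Then $F_a(z)$ is a fixed nonzero multiple of $\prod_j\beta_j^{a_j}$. Let $J$ be the last index at which $a$ and $a'$ differ, and suppose $a_J>a'_J$. Then

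$$0<\frac{F_a(z)}{F_{a'}(z)}\le\beta_J\prod_{j<J}\beta_j^{1-R}\le\beta_1\le\frac12 .$$

It follows that the $2^{R^K}$ subset sums of the polynomials $F_a$ have distinct values at $z$. In particular they are distinct polynomials.

These sums have degree at most $K(R-1)d$, so altogether they involve at most $(KRd)^N$ monomials. Their coefficients are bounded in absolute value by $C:=R^K(d!)^{K(R-1)}$. Since $d!\le2^{d^2}$, we have $\log_2(2C+1)\le(KRd)^2$. Counting the possible polynomials gives $R^K\le(KRd)^M$, that is,

$$K\le M\Big(1+\frac{\log(Kd)}{\log R}\Big). \tag{5}$$

In particular $K\le M\log_2(2Kd)$. Since $(\log_2y)^2\le2y$ for $y\ge1$, this gives $K\le4M^2d$. Substituting $Kd\le(2Md)^2$ in (5) completes the proof. ∎

**THEOREM 1.** Let $\ell\ge1$ and $R\ge2$ be integers such that $\varepsilon_{k+\ell}\le\varepsilon_k^R$ for all $k\ge k_0$. Suppose that $A,b,c$ have at most $N$ nonzero entries in all, and put $M:=N+2$, $d:=2n+1$. Then Algorithm I stops after solving at most

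$$k_0+(\ell+1)M\Big(1+\frac{2\log(2Md)}{\log R}\Big)$$

perturbed problems.

**PROOF.** Let $k(1)<k(2)<\cdots$ be the visited indices which are at least $k_0$, and let $\beta_i$ be the value found at $k(i)$. Always $\beta_i\le\varepsilon_{k(i)}$. If $\beta_i>0$, then $\varepsilon_{k(i+1)}<\beta_i$. Whenever the indices exist, we therefore have

$$\beta_{i+\ell+1}\le\varepsilon_{k(i+1)+\ell}\le\varepsilon_{k(i+1)}^R<\beta_i^R .$$

By Proposition 1 c), Proposition 3 applies to the positive $\beta_i$ in each residue class of $i$ modulo $\ell+1$. There are at most $k_0-1$ earlier solves, and one final solve. ∎

## 5. SEQUENCES OF ORDER ONE

**THEOREM 2.** If the sequence has order one, then $S(n,n)\ge2^n$ for every $n$. The bound is attained or exceeded, for all large $T$, on the program

$$\text{Max }\sum_{j=1}^n\frac{x_j}{\lambda_j}\quad\text{s.t. }\ x_j+\sum_{i<j}\Big(1+\frac{\lambda_j}{\lambda_i}\Big)x_i\le\lambda_j-1\ \ (j=1,\dots,n),\quad x\ge0,$$

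where $\lambda_j:=T^{2^j-1}$. For $\varepsilon_k=2^{-k}$, any $T\ge36n$ will do.

**PROOF.** Put

$$P_j:=1+\sum_{i\le j}x_i,\qquad Q_j:=1-\sum_{i\le j}x_i/\lambda_i.$$

The constraints read $0\le x_j\le\lambda_jQ_{j-1}-P_{j-1}$. We claim that, under the first $j$ of them, $(P_j,Q_j)$ ranges over

$$\Pi_j:=\operatorname{conv}\{(T^i,T^{-i}):0\le i<2^j\}.$$

This is clear for $j=0$. On $\Pi_{j-1}$ we have $\lambda_jQ-P>0$. As $x_j$ runs over its range, $(P_j,Q_j)$ runs from $(P,Q)=(P_{j-1},Q_{j-1})$ to $(\lambda_jQ,P/\lambda_j)$. The latter linear map sends vertex $i$ to vertex $2^j-1-i$. The claim follows by induction and convexity.

Write $P=P_n$ and $Q=Q_n$. Checking the vertices shows that, on $X$,

$$Q>0,\qquad Q+T^{-2i-1}P\ge T^{-i}. \tag{6}$$

The point $x=x(1/t)$ minimizes $\frac12\|x\|^2+tQ$. Let $0\le i<2^n$ and $t\in[T^{3i},T^{3i+1}]$. A preimage of vertex $i$ has norm at most $T^i$. Comparison with it gives

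$$\tfrac12\|x\|^2+tQ\le\tfrac32\,tT^{-i}.$$

Thus $Q\le\frac32T^{-i}$ and $P\le1+\sqrt n\|x\|\le3\sqrt n\,T^{i+1/2}$. For $T\ge36n$, (6) now yields

$$\tfrac12T^{-i}\le Q\le\tfrac32T^{-i}. \tag{7}$$

Order one means that $\log t_{k+1}-\log t_k=o(\log t_k)$. Hence, for large $T$, each interval $[2T^{3i},T^{3i+1}]$ with $0\le i<2^n$ contains a term $t_{k_i}$. For $t_k=2^k$ this holds whenever $T\ge4$.

The point $T^{3i+3}$ lies in the first half of $[t_{k_i},t_{k_{i+1}}]$. If the positive function $Q(x(1/t))$ were affine on this interval, (7) would make its value at $T^{3i+3}$ at least $\frac14T^{-i}$. But (7) also bounds that value by $\frac32T^{-i-1}$, a contradiction. Proposition 2 completes the proof. ∎

## 6. THE BEST SEQUENCES

**THEOREM 3.** Let $m\ge4$ and $n\ge3$.

a) For $\varepsilon_k=2^{-2^{k^2}}$,
$$S(m,n)\le2(m+1)(n+1)+O\big(\sqrt{mn\log(mn)}\big).$$

b) For every sequence,
$$S(m,n)\ge2(m-3)(n-2)+1.$$

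Consequently the minimum of $S(m,n)$ over all sequences is $(2+o(1))mn$ as $m,n\to\infty$.

**PROOF.** a) Apply Theorem 1 with $N=mn+m+n$, $\ell=1$, $k_0=\lceil\sqrt{M\log_2(2Md)}\,\rceil$ and $R=4^{k_0}$.

b) Put $r:=n-2$, $q:=m-3$ and $K:=rq$. We shall make the path rest near each of $t_2,t_4,\dots,t_{2K}$.

Take the knots $a_0:=0$ and $a_i:=t_{2qi+1}$ for $i=1,\dots,r$. Let $\sigma=(\sigma_1,\dots,\sigma_K)$ vary in a small compact neighborhood of $\sigma^0:=(t_2,\dots,t_{2K})$. Each interval $(a_{i-1},a_i)$ contains $q$ components of $\sigma$. Label them $\sigma_{i1},\dots,\sigma_{iq}$, in increasing order for odd $i$ and in decreasing order for even $i$.

Let $f_j$ be the continuous function on $[0,a_r]$ which is affine between knots and satisfies $f_j(0)=-1$ and $f_j(\sigma_{ij})=0$ for all $i$. It increases on the odd intervals and decreases on the even ones. By the labeling, $\{j:f_j(y)>0\}$ is an initial segment of $\{1,\dots,q\}$ for every $y$.

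Let $\psi$ be the piecewise linear interpolant of $1+y^2$ at the knots. Choose $L$, uniformly in $\sigma$, so large that all the functions

$$\Phi_j:=L\psi+f_1+\dots+f_j,\qquad j=0,\dots,q,$$

are positive, increasing and convex. Their maximum is

$$\Phi=L\psi+\sum_j(f_j)_+ .$$

At each $\sigma_l$ its one-sided derivatives satisfy $\Phi'_-(\sigma_l)<\Phi'_+(\sigma_l)$, and they depend continuously on $\sigma$.

Consider the following program in the nonnegative variables $y,z,\lambda_1,\dots,\lambda_r$, where $\eta>0$ and $\lambda_0$ abbreviates $1-\sum_{i\ge1}\lambda_i$:

$$\text{Max } y-\eta z\quad\text{s.t. }\ \lambda_0\ge0,\quad y\le\sum_{i=0}^r\lambda_ia_i,\quad z\ge\sum_{i=0}^r\lambda_i\Phi_j(a_i)\ \ (j=0,\dots,q).$$

It is solvable and has $n$ variables and $m$ constraints. Jensen's inequality and monotonicity give $z\ge\Phi(y)$ at every feasible point. For each $y\in[0,a_r]$, equality is attained by interpolating between adjacent knots.

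Express this program in the variables $x=(y,\delta z,\delta\lambda)$, with $\delta>0$. Let $y_0(t)$ minimize the strongly convex function

$$\varphi_t(y):=\tfrac12y^2-ty+t\eta\,\Phi(y)$$

on $[0,a_r]$. The first component $y_\delta(t)$ of $x(1/t)$ satisfies $\varphi_t(y_\delta(t))\le\varphi_t(y_0(t))+O(\delta^2)$. Hence $y_\delta(t)\to y_0(t)$ as $\delta\to0$. Moreover,

$$y_0(t)=\sigma_l\iff\frac{1-\sigma_l/t}{\eta}\in[\Phi'_-(\sigma_l),\Phi'_+(\sigma_l)]. \tag{8}$$

Let $\pi_l$ be the midpoint of the interval in (8) when $\sigma=\sigma^0$, and choose $\sigma_l:=t_{2l}(1-\eta\pi_l)$. For small $\eta$, the number $\pi_l$ is still interior to that interval. By (8), $y_0$ then equals $\sigma_l$ on a neighborhood of $t_{2l}$.

At $t=t_{2l\pm1}$, the quotient in (8) tends to $\pm\infty$ as $\eta\to0$, while the interval stays bounded. Thus $y_0(t_{2l\pm1})\ne\sigma_l$ for small $\eta$.

It follows that $y_0$ is affine on none of the intervals $[t_k,t_{k+1}]$, $k=1,\dots,2K$. We conclude by Remark 1 and Proposition 2. ∎

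## 7. SEQUENCES OF FINITE ORDER

For a sequence of fixed order $p>1$, Theorem 1 exceeds the bound of Theorem 3 by a logarithmic factor. We now show that this factor is really present. We first record how scaling imposes priorities among the variables.

**PROPOSITION 4.** Let $Z$ be a nonempty polyhedron of points $z=(y,z^1,\dots,z^4)$, with $y$ scalar. Let $\bar z$ minimize $(|y-t|,\|z^1\|,\dots,\|z^4\|)$ lexicographically on $Z$. Then the minimizer $z(\delta)$ on $Z$ of

$$(y-t)^2+\sum_{j=1}^4\delta^{2j}\|z^j\|^2$$

converges to $\bar z$ as $\delta\to0$.

**PROOF.** Put $z^0:=y-t$. Coordinate projections of polyhedra are closed and convex, so $\bar z$ exists and is unique.

Suppose that the blocks of $z(\delta)$ before block $j$ converge to those of $\bar z$. Hoffman's theorem [15] states that the distance to a consistent linear system is at most a constant, depending only on its matrix, times the residual. Hence there are points $z'(\delta)\in Z$ which converge to $\bar z$ and agree with $z(\delta)$ before block $j$. For $j=0$, take $z'=\bar z$.

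Comparing objective values and dividing by $\delta^{2j}$ gives

$$\|z^j(\delta)\|^2\le\|z'^j(\delta)\|^2+O(\delta^2).$$

Every cluster point of the blocks $0,\dots,j$ lies in the corresponding projection of $Z$. By the inequality and uniqueness, its block $j$ is $\bar z^j$. Induction on $j$ completes the proof. ∎

**THEOREM 4.** There is an absolute constant $C$ with the following property. If the sequence has order $p\in(1,\infty)$, then for all sufficiently large $n$, depending on the sequence,

$$\frac1C\,\frac{n^2\log n}{\log p}\le S(n,n)\le C\,\frac{n^2\log n}{\log p}.$$

**PROOF.** For the upper bound, let $\ell$ be the least integer with $p^\ell\ge4$, and put $R:=\lfloor p^{\ell/2}\rfloor$. Then $\varepsilon_{k+\ell}\le\varepsilon_k^R$ for large $k$, and $\log R\ge\frac\ell4\log p$. Theorem 1 gives

$$S(n,n)\le k_0+(\ell+1)M+\frac{16M\log(2Md)}{\log p},\qquad M=n^2+2n+2,$$

and the last term dominates for large $n$.

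For the lower bound, the path will go through about $n^2$ phases. In each phase, some entries of one dense matrix are connected in series so as to produce approximate powers of a single number. Let $l$ be a large even integer, and put

$$\kappa:=2^{l+1},\qquad r:=3(l+1),\qquad \nu:=2^r\kappa=\kappa^4,\qquad\rho:=2^{l/2}.$$

We construct a program with $O(\nu)$ variables and constraints.

*i) A dense matrix made of diagonal submatrices.* Let $\Delta$ be the set of $d\in\mathbb F_2^r$ whose Hamming weight is within $\sqrt r$ of $r/2$. Chebyshev's inequality gives $|\Delta|\ge\frac34 2^r$.

For each $d\in\Delta$, choose vectors $\chi_d(i)$, $i\in\mathbb Z_\kappa$, which are supported in the support of $d$ and have mutual distances greater than $2\sqrt r$. A greedy choice succeeds, because $\kappa(r+1)^{2\sqrt r}\le2^{r/2-\sqrt r}$ for large $r$.

Let $\Gamma$ be a $\nu\times\nu$ matrix whose rows and columns are indexed by $\mathbb F_2^r\times\mathbb Z_\kappa$. An entry is zero unless the first components of its two indices have their sum in $\Delta$. For $\pi=(d,\theta,a)\in\Delta\times\mathbb Z_\kappa\times\mathbb F_2^r$ and $i\in\mathbb Z_\kappa$, define

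$$\operatorname{col}_\pi(i):=(a+\chi_d(i),\,i),\qquad\operatorname{row}_\pi(i):=(a+d+\chi_d(i),\,i+\theta).$$

The position $(\operatorname{row}_\pi(i),\operatorname{col}_\pi(i))$ determines $\pi$ and $i$. We may therefore assign its entry $\gamma_\pi(i)>0$ freely.

If $i\ne j$, the weight of $d+\chi_d(i)+\chi_d(j)$ is less than $r/2-\sqrt r$. The entry at $(\operatorname{row}_\pi(i),\operatorname{col}_\pi(j))$ is therefore zero. Thus the rows and columns belonging to $\pi$ form a diagonal submatrix.

*ii) The phases and the entries.* Let $\mathcal A$ be the family of subsets of $\{1,\dots,l\}$ with at most $l/2$ elements. A *phase* is a pair $(\sigma,\tau)$, where

$$\sigma=(d,\theta)\in\Delta\times\mathbb Z_\kappa,\qquad\tau=(a,\alpha)\in\mathbb F_2^r\times\mathcal A.$$

Each of $\sigma,\tau$ takes at most $\nu$ values. Since $|\mathcal A|\ge\kappa/4$, there are at least $\nu^2/8$ phases.

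Number the values of $\sigma$ arbitrarily and those of $\tau$ by nonincreasing $|\alpha|$. Order the phases lexicographically. For a large $\Lambda>4\rho$, give the $j$-th phase the number $v(\pi,\alpha):=\Lambda^j$, where $\pi=(d,\theta,a)$. Writing $v$ for this number, give the phase the interval

$$J_{\sigma\tau}:=[\exp(v/2),\exp(2\rho v)].$$

These intervals are disjoint and occur in the order of the phases.

Identify $\mathbb Z_\kappa$ with the set of pairs $(F,\pm1)$, where $F\subseteq\{1,\dots,l\}$, and set

$$\log\gamma_\pi(F,\pm1):=\pm\sum_{\alpha'\in\mathcal A,\ \alpha'\subseteq F}v(\pi,\alpha').$$

For $\alpha\in\mathcal A$ and a set $O\subseteq\{1,\dots,l\}$ disjoint from $\alpha$, consider the *group* of indices

$$\big(F\cup O,\ (-1)^{|\alpha\setminus F|}\big),\qquad F\subseteq\alpha.$$

By inclusion and exclusion, the sum of $\log\gamma_\pi$ over this group is

$$\sum_{\alpha'\in\mathcal A,\ \alpha\subseteq\alpha'\subseteq\alpha\cup O}v(\pi,\alpha').$$

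Proper supersets of $\alpha$ belong to earlier phases. This sum therefore lies in $[v,(1+2/\Lambda)v]$, where $v=v(\pi,\alpha)$.

Different sets $O$ give disjoint groups, and there are at least $\rho$ such sets. Let $L_\alpha$ be a list consisting of $\rho$ of these groups, one after another. The product $T_e$ of $\gamma_\pi$ over its first $e$ groups satisfies

$$ev\le\log T_e\le(1+2/\Lambda)\,ev,\qquad e=1,\dots,\rho. \tag{9}$$

In particular, $T_e$ is interior to $J_{\sigma\tau}$.

*iii) Recognizing the phase.* We define a polyhedron $Z$ in nonnegative variables $(y,z^1,\dots,z^4)$. The variable $y$ is bounded above by a number beyond all the intervals. The constraints of each block will involve only that block and earlier ones. We describe the componentwise least solution of each block when $y\in J_{\sigma\tau}$ and the earlier blocks have their least values.

Let $J_\sigma$ be the convex hull of the intervals with first label $\sigma$. For each endpoint $\omega$ of each $J_\sigma$, block $z^1$ has a variable constrained to be at least $y-\omega$. Its least value is $(y-\omega)_+$. Any function which is affine on every $J_\sigma$ can then be written, on their union, as an affine function of $(y,z^1)$. This includes every function of $\sigma$.

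For each number $j$ of a value of $\tau$, choose such a function $\varphi_j$ which is at most $0$ on $J_{\sigma\tau}$ for $\tau\le j$ and at least $1$ for $\tau>j$. Block $z^2$ has two variables constrained to be at least $\varphi_j$ and $\varphi_j-1$, respectively. The difference of their least values is the indicator of $\tau>j$. Hence every function of $\tau$ is an affine function of $z^2$.

Given integer-valued functions $H(\sigma)$ and $H'(\tau)$, a *switch* is a variable of block $z^3$ constrained to be at least $H-H'$ and at least $H'-H$. Its least value is zero if $H=H'$, and is at least one otherwise. To impose an inequality *when* $H=H'$, we subtract a large constant times the switch from its right side.

*iv) The series connection.* Block $z^4$ consists of a variable $\xi_{a'i}$ for each column $(a',i)$ of $\Gamma$, and variables $f_i,o_i,\zeta_i$ for $i\in\mathbb Z_\kappa$. For all $a'\in\mathbb F_2^r$ and $i,j\in\mathbb Z_\kappa$, we impose

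$$\begin{aligned}
\xi_{a'i}&\ge f_i&&\text{when } a'+\chi_d(i)=a,\\
o_i&\ge(\Gamma\xi)_{a'i}&&\text{when } a'+d+\chi_d(i-\theta)=a,\\
f_j&\ge o_i&&\text{when } i-\theta\text{ immediately precedes } j\text{ in } L_\alpha,\\
f_j&\ge1&&\text{when } j\text{ is the first entry of } L_\alpha,\\
\zeta_i&\ge o_i-y&&\text{always.}
\end{aligned}$$

After coding the indices as integers, each condition has the form $H(\sigma)=H'(\tau)$. In the third condition, use a dummy value if $j$ has no predecessor. There are $O(\nu+\kappa^2)=O(\nu)$ variables and constraints altogether.

Fix a phase, and write $L_\alpha=(i_1,i_2,\dots)$. Consider the point given by

$$f_{i_1}=1,\qquad\xi_{\operatorname{col}_\pi(i_j)}=f_{i_j},\qquad o_{i_j+\theta}=\gamma_\pi(i_j)f_{i_j},\qquad f_{i_{j+1}}=o_{i_j+\theta}.$$

All other components of $f,\xi,o$ are zero, and $\zeta_i=(o_i-y)_+$. By the diagonal property in i), this point satisfies the imposed inequalities. Since $\Gamma\ge0$, induction along the list shows that every nonnegative solution of those inequalities dominates it.

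There are finitely many phases. One sufficiently large switching constant therefore makes this point satisfy the remaining inequalities in every phase.

It follows that, for $t\in J_{\sigma\tau}$, the lexicographic minimizer of Proposition 4 has $y=t$ and the least values just described. For each $e\le\rho$, one of its components equals $(T_e-t)_+$ throughout $J_{\sigma\tau}$. It is therefore affine on no neighborhood of $T_e$.

*v) Counting.* For all large $\omega$, the interval $(\omega,p^2\omega)$ contains some $\log t_k$. In every phase, retain the points $T_e$ with

$$e=\lceil p^{4j}\rceil,\qquad j\text{ an integer},\qquad\sqrt\rho\le p^{4j}\le\rho.$$

For $\rho$ large and then $\Lambda$ large, (9) shows that the logarithms of consecutive retained points have ratio greater than $p^2$. This also holds between different phases. Thus the retained points are separated from one another by terms $t_k$, and there are terms before the first and after the last. Their number is at least

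$$\frac{\nu^2}{8}\Big(\frac{\log\rho}{8\log p}-1\Big). \tag{10}$$

Now maximize $y$ over $Z$, using the variables $x=(y,\delta z^1,\dots,\delta^4z^4)$. This is a solvable program of the form (1). Its perturbed problem at $\varepsilon=1/t$ is the minimization in Proposition 4. By Remark 1 and Proposition 2, for small $\delta$ the number of solves is at least (10).

Finally, $\rho=(\nu/16)^{1/8}$, and consecutive admissible values of $\nu$ have ratio $2^8$. For large $n$ we can therefore choose $\nu$ within an absolute constant factor of $n$ so that the program fits in size $n\times n$. This proves the lower bound. ∎

**REMARK 2.** The lower bounds are not caused by degeneracy. Each rests on finitely many three-point conditions for a solvable program. Increase $b$ and decrease $c$ slightly, so that the program and its dual become strictly feasible. This preserves the conditions, since $x(\varepsilon)$ is continuous under these changes. Under strict feasibility, $x(\varepsilon)$ is continuous in all the data, and solvability is stable. We may therefore make a further generic perturbation. The resulting program has a unique solution, independent active gradients and strict complementarity, so it satisfies all the assumptions of [3, Theorems 3 and 4].
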